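# The price of decomposition in uncertainty analysis of multicomponent systems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In decomposition-based uncertainty analysis, each team evaluates its own component $n$ times in isolation, and system statistics are assembled afterwards. This paper asks how accurate any such procedure can be. We consider expectations of Lipschitz quantities of interest in stable systems whose components have Hölder smoothness $s\ge1$ in the coupling variables and whose coupling outputs have bounded conditional densities. Private random inputs may be infinite dimensional.

For every architecture, feedback included, independent teams attain error $n^{-\min\{1/2,\,s/w\}}$ and cannot improve on $n^{-\min\{1/2,\,2s/w\}}$, up to logarithms. Here $w$ is the largest number of variables common to two components, so the exponent is controlled regardless of how many inputs a component has. For teams that share a random seed, we determine the optimal rate, up to logarithms, for feed-forward systems in which each coupling variable has one reader and for single feedback rings. It is $n^{-\min\{1/2,\,s/\tau\}}$, where $\tau$ is an explicit measure of how much a component sends to others. Only component evaluations are counted, and constants depend on the architecture.

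KEY WORDS: uncertainty propagation; decomposition; multicomponent; feedback; minimax rate; multilevel Monte Carlo

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $I_m,\ O_m,\ V_m$ | Coupling inputs of Component $m$, its coupling outputs, and their union |
| $k_m$ | Number of coupling outputs of Component $m$ |
| $f_m,\ g_m,\ \xi_m$ | Coupling function, response function, and private input |
| $n$ | Number of evaluations per component |
| $q$ | Expected quantity of interest |
| $w,\ \tau$ | Width and load of the architecture |
| $N=2^\ell$ | Number of cells per axis at level $\ell$ |
| $T_m,\ Z$ | Table of Component $m$, and contraction of all tables |

## 1. INTRODUCTION

The models that make up an engineered system often belong to different teams and cannot be run together. Amaral, Allaire and Willcox [1] proposed to sample each component separately offline and to combine the samples online, with no further model evaluations. They analyzed convergence in distribution for feed-forward systems and observed that decomposition costs accuracy. They left three matters open: feedback, random fields, and scalability. The last arises because their method estimates a density in as many dimensions as a component has inputs and outputs.

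Later work applied the approach to partial differential equations [2] and computed weights without density estimation [3]. Network methods treat feedback by iterating among the components [4]. The closest quantitative results concern a single interface. Reygner and Touboul [5], motivated by [1], derived rates for nearest-neighbor reweighting. For an interface of dimension $p$ and independent samples, matching estimators have error $O(n^{-1/2}+n^{-1/p})$ under Lipschitz conditions and $O(n^{-1/2}+n^{-2/p})$ under second-order conditions [6]. Higher-order versions also exist [7]. These bounds involve the full input dimension of the receiving component, as does the rate $n^{-s/p}$ for building a surrogate of smoothness $s$ [8]. They do not say which losses in a network are due to the estimator and which to decomposition itself.

This paper answers that question, up to the gaps stated below, under the smoothness, density and stability assumptions of Section 2.

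- For every architecture, the dimension that governs independent teams lies between $w/2$ and $w$, where $w$ is the widest interface between *two* components. If $w<2s$, they attain the Monte Carlo rate $n^{-1/2}$, however many inputs each component has. Feedback loops and private random fields are allowed.
- With a shared seed, the governing dimension is exactly the load $\tau$ of Equation (2), for point-to-point feed-forward architectures and for rings. The lower bound covers all adaptive local designs and all online estimators.

Unlike the estimators in [5–7], our methods choose their evaluation points and reuse a private input at several points. They draw on multilevel Monte Carlo [9, 10], minimum-distance estimation [11], cut-norm approximation and dense models [12, 13], and correlated sampling of database joins [14]. One lower bound uses a theorem from communication complexity [15, 16].

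Section 2 states the problem and Section 3 constructs the methods. Section 4 proves the convergence rates and lower bounds. Section 5 treats specific architectures, and Section 6 concludes.

## 2. PROBLEM STATEMENT

We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_2$ for the root mean square of a random variable, and avg for a uniform average.

**Definition 1**

An *architecture* has $M\ge2$ components and $d\ge1$ coupling variables. The sets $O_1,\dots,O_M$, some possibly empty, partition $\{1,\dots,d\}$. Component $m$ reads a set $I_m$ disjoint from $O_m$, and every variable has a reader. Put $V_m=I_m\cup O_m$ and $k_m=|O_m|$.

A *system* consists of independent private inputs $\xi_m$, in arbitrary probability spaces $\Omega_m$, and measurable functions

$$(f_m,g_m):[0,1]^{I_m}\times\Omega_m\to[0,1]^{O_m}\times\mathbb R^r .$$

We write $f(x,\xi)=(f_m(x_{I_m},\xi_m))_m$ and define $g(x,\xi)$ likewise.

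A shared system input is represented as the output of a component with $I_m=\emptyset$.

**Definition 2**

Fix $s,L,\kappa\ge1$. A system is *admissible* if the following hold.

- **(A1) Smoothness.** For every $\xi_m$, all partial derivatives in $x$ of $f_m$ and $g_m$ of order at most $\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.
- **(A2) Bounded densities.** If $k_m>0$, then for every fixed $x$ the vector $f_m(x,\xi_m)$ has a density bounded by $L$.
- **(A3) Stability.** For every $\xi$ there is a solution $X(\xi)$ of $X=f(X,\xi)$, and $\|x-X(\xi)\|\le\kappa\|x-f(x,\xi)\|$ for all $x\in[0,1]^d$.

No smoothness is required of the densities or of the dependence on $\xi_m$. By (A1), $f$ and $g$ are $dL$-Lipschitz in $x$. Hence (A3) holds with $\kappa=(1+dL)^M$ for feed-forward systems. It also holds for uniform contractions.

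The goal is to estimate

$$q=\mathbb E\,\varphi\big(g(X(\xi),\xi)\big),\tag{1}$$

where $\varphi:\mathbb R^{rM}\to\mathbb R$ is 1-Lipschitz. We may assume $\varphi(0)=0$.

**Definition 3**

In a *decomposition-based method*, team $m$ evaluates $(f_m,g_m)$ at no more than $n$ points $(x,\xi_m)$. It chooses each point using its random seed and its own earlier results. Then $\varphi$ is revealed, and an estimate $\hat q$ is computed from all seeds and records. The teams are *independent* if their seeds are independent, and *coordinated* if they may share a seed.

The minimal errors $e^{\rm ind}(n)$ and $e^{\rm co}(n)$ are the infima of those $\varepsilon$ with the following property. For any given laws of the private inputs, some method of the corresponding kind satisfies $\mathbb P(|\hat q-q|\le\varepsilon)\ge3/4$ for every admissible system and every $\varphi$.

**Definition 4**

The *width* and *load* of an architecture are

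$$w=\max_{m\ne i}|V_m\cap V_i|,\qquad 
\tau=\max_m\ \max_{S\subset\{1,\dots,M\}\setminus\{m\}}\frac{\big|O_m\cap\bigcup_{i\in S}I_i\big|}{|S|+1}.\tag{2}$$

An architecture is *point-to-point* if each variable has exactly one reader. It is *feed-forward* if $I_m\subset O_1\cup\dots\cup O_{m-1}$ for all $m$. It is a *ring* if $I_{m+1}=O_m$ for all $m$, with indices modulo $M$.

Throughout, $c$ and $C$ denote positive constants that depend only on the architecture and on $r,s,L,\kappa$. Methods may depend on these data.

## 3. DECOMPOSITION-BASED MULTILEVEL UNCERTAINTY ANALYSIS

### 3.1. Overview

We first write $q$ as a rapidly convergent series. Each term is a contraction of finite tables, one per component, and this representation disposes of feedback. The tables are too large to learn entry by entry. However, the rest of the system probes a table only through one interface at a time, so it suffices to fit the table against a small family of tests.

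We use two standard consequences of the Hoeffding and Bernstein inequalities [17]. Let each of $S_1,\dots,S_K$ be a sum of independent centered terms. If the $i$th term of each sum is bounded by $b_i$, then

$$\mathbb E\max_k S_k^2\le C\log(2K)\sum_i b_i^2.\tag{3}$$

If all terms are bounded by $b$ and each sum has variance at most $v$, then

$$\mathbb E\max_k S_k^2\le C\big(v\log(2K)+b^2\log^2(2K)\big).\tag{4}$$

### 3.2. Reduction to finite tables

At level $\ell\ge0$, let $N=2^\ell$ and $[N]=\{0,\dots,N-1\}$. Partition the unit cube into cells of side $1/N$, indexed by $a\in[N]^d$, with centers $x_a$. We use the same notation on subsets of the coordinates. A product over no coordinates is a single point.

For $a\in[N]^{I_m}$ and $b\in[N]^{O_m}$, put

$$\chi_m(a,b,\xi_m)=\mathbf 1\{\|f_m(x_a,\xi_m)-x_b\|\le R/N\},$$

where the constant $R\ge1$ is fixed in the proof of Lemma 1. With $B=L(2R)^d$, (A2) and a count of cells give

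$$\mathbb E\,\chi_m(a,b,\xi_m)\le BN^{-k_m},\qquad \sum_b\chi_m(a,b,\xi_m)\le C.\tag{5}$$

Let $\Lambda$ be a finite set of *labels* containing a null label $\circ$. A *table* for Component $m$ assigns a probability vector on $\Lambda$ to each point of $[N]^{V_m}$. Given a labeling $\lambda_m(a,\xi_m)\in\Lambda\setminus\{\circ\}$, the *true table* is

$$T_m(a,b,\lambda)=B^{-1}N^{k_m}\,\mathbb P\big(\chi_m(a,b,\xi_m)=1,\ \lambda_m(a,\xi_m)=\lambda\big),\qquad\lambda\ne\circ.\tag{6}$$

By (5), these entries sum to at most one. The remaining mass is placed on $\circ$.

**Lemma 1**

At each level there are labelings $\lambda_m$, with $\log|\Lambda|\le C(\ell+1)$, such that a label is computed from $C$ nonadaptive evaluations of Component $m$ without knowledge of $\varphi$. There is also a function $F:[N]^d\times\Lambda^M\to[-1,1]$, independent of the system and zero if any label is null, such that for every admissible system

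$$q=C_*\sum_{\ell\ge0}N^{-s}Z^{(\ell)},\qquad 
Z^{(\ell)}=\operatorname*{avg}_{a\in[N]^d}\ \sum_{\lambda\in\Lambda^M}F(a,\lambda)\prod_{m=1}^MT_m(a_{V_m},\lambda_m).\tag{7}$$

Here $C_*$ is a known constant and $|Z^{(\ell)}|\le1$.

*Proof*

Fix $\xi$. On each input cell, evaluate $(f_m,g_m)$ at a fixed pattern of $\lceil s\rceil$ nodes per axis. Round the values to multiples of $N^{-s}$ and form the tensor-product interpolating polynomial. By (A1) and Taylor's theorem, the resulting piecewise polynomials $f^N,g^N$ have uniform error at most $C_1N^{-s}$.

Fix a finite $N^{-s}$-net of $[0,1]^d$. Call a net point $x$ *acceptable* if

$$\|x-f^N(x,\xi)\|\le C_2N^{-s},\qquad C_2=1+dL+C_1.$$

A net point nearest to $X$ is acceptable. By (A3), every acceptable point is within $C_3N^{-s}$ of $X$, where $C_3=\kappa(C_1+C_2)$.

Let $X^N$ be the lexicographically first acceptable point. Put $Q_N=\varphi(g^N(X^N,\xi))$ and $Q_{1/2}=0$. Then $Q_N$ is within $CN^{-s}$ of $\varphi(g(X,\xi))$, so

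$$q=\sum_{\ell\ge0}\mathbb E(Q_N-Q_{N/2}),\qquad |Q_N-Q_{N/2}|\le C_4N^{-s}.$$

Define $\lambda_m(a_{I_m},\xi_m)$ as the list of rounded values on all cells, of resolutions $N$ and $N/2$, that meet the ball of radius $(1+3C_3)/N$ about $x_{a_{I_m}}$. For $N=1$, omit the coarser resolution. The list has at most $C$ entries, each with at most $CN^s$ possible values. This gives the bounds on cost and on $|\Lambda|$.

The $M$ labels at $a\in[N]^d$ determine whether cell $a$ contains an acceptable point. If it does not, then $X^N$ is not in that cell. If it does, then $\|X-x_a\|\le(1+C_3)/N$. All acceptable points of both resolutions then lie within $(1+3C_3)/N$ of $x_a$, so the labels determine $X^N$, $Q_N$ and $Q_{N/2}$. In either case,

$$\mathbf 1\{X^N\in\text{cell }a\}\,(Q_N-Q_{N/2})=C_4N^{-s}F\big(a,(\lambda_m(a_{I_m},\xi_m))_m\big)$$

for a function $F$ that does not depend on the system. Set $F=0$ on tuples that no admissible system produces.

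Take $R=(1+dL)(1+C_3)$. If $X^N$ is in cell $a$, then $\|f(x_a,\xi)-x_a\|\le R/N$. Thus the right side of the last display is unchanged when multiplied by $\prod_m\chi_m(a_{V_m},\xi_m)$. Sum over $a$ and take expectations. Independence of the $\xi_m$, Equation (6), and $\sum_mk_m=d$ give (7) with $C_*=C_4B^M$. □

### 3.3. Global compatibility by fitting

Fix a level and a product set $A=\prod_jA_j\subset[N]^d$, and write $A_P=\prod_{j\in P}A_j$. Let $Z_A$ be the contraction in (7) with the average taken over $A$. It is defined for any choice of tables. For a table $T$ of Component $m$, put

$$\langle T,u\rangle=\operatorname*{avg}_{a\in A_{V_m}}\sum_\lambda T(a,\lambda)u(a,\lambda).$$

Divide the other components into a set $G$, whose tables are unspecified, and a set $G'$, with given tables $\tilde T_i$. Choose values $z\in A_{V_m^c}$ for the variables outside $V_m$, and a map $\gamma_i:A_{V_m\cap V_i}\to\Lambda$ for each $i\in G$. The associated *test* is

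$$u(a,\lambda_m)=\sum_{(\lambda_i)_{i\in G'}}F\big((a,z),\lambda\big)\prod_{i\in G'}\tilde T_i\big((a,z)_{V_i},\lambda_i\big),\tag{8}$$

where $\lambda_i=\gamma_i(a_{V_m\cap V_i})$ for $i\in G$. Every test satisfies $|u|\le1$ and $u(a,\circ)=0$.

Given estimates $\hat H(u)$ of $\langle T_m,u\rangle$, the *fitted table* $\tilde T_m$ minimizes $\max_u|\langle T,u\rangle-\hat H(u)|$ over all tables $T$. This is a finite linear program. Ties are broken lexicographically.

**Lemma 2**

Let $\eta_m=\max_u|\hat H(u)-\langle T_m,u\rangle|$. Place the given tables at $G'$ and any tables at $G$. Then replacing $T_m$ by $\tilde T_m$ changes $Z_A$ by at most $2\eta_m$.

*Proof*

Draw $z$ uniformly. Then, independently for each $i\in G$ and each $a'\in A_{V_m\cap V_i}$, draw $\gamma_i(a')$ from the table of Component $i$ at $(a',z_{V_i\setminus V_m})$. For this random test, $Z_A=\mathbb E\langle T,u\rangle$ for every table $T$ in position $m$. Because $T_m$ is feasible in the fit, $|\langle\tilde T_m-T_m,u\rangle|\le2\eta_m$ for every test. □

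### 3.4. Local analysis by independent teams

**Algorithm 1: Independent teams at level $\ell$.**

1. *Offline.* Team $m$ draws $D$ independent pairs $(a^p,\xi_m^p)$, with $a^p$ uniform on $[N]^{I_m}$ and independent of the private input $\xi_m^p$. For each pair, it computes $f_m(x_{a^p},\xi_m^p)$ and the label.
2. *Online.* Take $A=[N]^d$ and $G'=\emptyset$. Fit each $\tilde T_m$ to
$$\hat H(u)=\frac1{BD}\sum_{p=1}^D\ \sum_{b\in[N]^{O_m}}\chi_m(a^p,b,\xi_m^p)\,u\big(a^p,b,\lambda_m(a^p,\xi_m^p)\big).$$
3. Return the contraction $\tilde Z$ of the fitted tables.

**Lemma 3**

For every admissible system, Algorithm 1 uses at most $CD$ evaluations per component, and

$$\|\tilde Z-Z^{(\ell)}\|_2\le C\sqrt{(\ell+1)N^w/D}.$$

*Proof*

By (5) and (6), $\hat H(u)$ is an average of $D$ independent terms that are bounded by $C$ and have mean $\langle T_m,u\rangle$. There are at most $N^d|\Lambda|^{MN^w}$ tests. Hence (3) gives $\mathbb E\eta_m^2\le C(\ell+1)N^w/D$. Replace the tables one at a time and apply Lemma 2. □

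### 3.5. Local analysis by coordinated teams

In this subsection the architecture is point-to-point feed-forward or a ring. The teams agree on a thin random subset of each interface. A thinner subset is cheaper for its reader to cover but harder for its producer to hit. The load $\tau$ balances these costs.

Put $w_{mi}=|O_m\cap I_i|$. For $j\in O_m\cap I_i$, let $\alpha_j=\min\{1,\tau/w_{mi}\}$, and write $\alpha(P)=\sum_{j\in P}\alpha_j$. Then

$$\alpha(O_m\cap I_i)\le\tau,\qquad \delta_m:=k_m-\alpha(O_m)=\sum_i(w_{mi}-\tau)_+\le\tau.\tag{9}$$

The last inequality is (2) with $S=\{i:w_{mi}>\tau\}$.

Write each index $a_j\in[N]$ with $\ell$ binary digits, the most significant first. Digit $h$ is *free* if $\lfloor h\alpha_j\rfloor>\lfloor(h-1)\alpha_j\rfloor$, and *frozen* otherwise. Thus $\lfloor h\alpha_j\rfloor$ of the first $h$ digits are free.

The shared seed assigns independent uniform values to all frozen digits. Let $A_j$ be the set of indices with these values. Every cell is equally likely to belong to $A$, and $|A|$ is deterministic. For the true tables, therefore,

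$$\mathbb E Z_A=Z^{(\ell)},\qquad |Z_A|\le1.\tag{10}$$

**Algorithm 2: One offline pass for Component $m$, given $A$.**

1. Build a tree of depth $\ell$. A node at depth $h$ carries the first $h$ digits of each coordinate of a point of $A_{I_m}$, and so specifies a cell of side $2^{-h}$.
   - *Feed-forward case.* Use $2^{\lfloor h\tau\rfloor}$ nodes at depth $h$, all with equally many children. Each node inherits its parent's digits and draws its free digits in position $h$ uniformly and independently.
   - *Ring case.* Use one node for each possible prefix. By (9), there are at most $2^{h\tau}$ at depth $h$.
2. Independently draw $\nu_m=N^{k_m}/|A_{O_m}|$ private inputs.
3. For each private input, visit the root. At a visited node of depth $h$, evaluate $f_m$ at the center of its cell. The node *survives* if the value is within $(R+dL)2^{-h}$ of $\{x_b:b\in A_{O_m}\}$. Visit the children of surviving nodes.
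4. Compute the label at each surviving leaf.

**Lemma 4**

A pass finds every leaf $a$, index $b\in A_{O_m}$ and drawn input $\xi_m$ with $\chi_m(a,b,\xi_m)=1$, together with the label. Its expected number of evaluations is at most $C(\ell+1)N^\tau$.

*Proof*

If $\chi_m(a,b,\xi_m)=1$, then the leaf and all its ancestors survive, because $f_m$ is $dL$-Lipschitz.

The set $\{x_b:b\in A_{O_m}\}$ meets at most $2^{h\alpha(O_m)}$ cells of side $2^{-h}$. Its neighborhood in Step 3 therefore has volume at most $C2^{-h\delta_m}$. By (A2), a node of depth $h$ survives with probability at most $C2^{-h\delta_m}$.

Each node has at most $C$ children, and $\nu_m\le2^dN^{\delta_m}$. Since $\delta_m\le\tau$, the expected cost is at most

$$CN^{\delta_m}\sum_{h=0}^{\ell}2^{h(\tau-\delta_m)}\le C(\ell+1)N^\tau.\qquad\square$$

**Lemma 5**

Fix $A$. From $D\ge1$ independent passes per component, one can compute an estimate $\tilde Z(A,D)$ of the true contraction $Z_A$ such that

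$$\|\tilde Z(A,D)-Z_A\|_2\le C(\ell+1)^{3/2}D^{-1/2}.\tag{11}$$

*Proof for the feed-forward case*

Fit the tables in the order $m=M,\dots,1$, taking $G=\{1,\dots,m-1\}$ and using the tables already fitted for $G'$. Return their contraction. Replacing the true tables in the same order, Lemma 2 bounds the error by $2\sum_m\eta_m$. It remains to define $\hat H$ and bound $\eta_m$.

Condition on the data of the later components, which fixes the tests. For $i<m$, we have $V_m\cap V_i=O_i\cap I_m$. Thus the maps $\gamma_i$ involve only inputs of Component $m$.

For a pass $\rho$ and any $a\in A_{I_m}$, define

$$H^\rho(a,u)=\frac1B\sum_{\xi_m\text{ in pass }\rho}\ \sum_{b\in A_{O_m}}\chi_m(a,b,\xi_m)\,u\big(a,b,\lambda_m(a,\xi_m)\big).$$

Let $W^\rho(a)$ be the same sum with $u$ replaced by $1$. By (5), it consists of $\nu_m$ independent terms in $[0,C]$ and has mean at most one. Together with (6), this gives

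$$|H^\rho(a,u)|\le W^\rho(a),\qquad\mathbb E\,W^\rho(a)^2\le C,\qquad\operatorname*{avg}_a\mathbb E H^\rho(a,u)=\langle T_m,u\rangle.\tag{12}$$

Let $\hat H(u)$ be the average of $H^\rho(a,u)$ over all passes and their leaves. It is computable by Lemma 4.

Let $\mathcal F_h$ be generated by the drawn private inputs and the digits drawn at depths up to $h$. Put $\hat H_h(u)=\mathbb E[\hat H(u)\mid\mathcal F_h]$. Then $\hat H_\ell=\hat H$, and $\hat H_0(u)$ is the average of $H^\rho(a,u)$ over all $\rho$ and all $a\in A_{I_m}$.

*Error from the private inputs.* Fix $a$. Then $H^\rho(a,u)$ depends on the test only through $z$ and the $m-1$ labels $\gamma_i(a_{O_i\cap I_m})$. There are at most $e^{C(\ell+1)}$ possibilities.

The sum $\sum_\rho H^\rho(a,u)$ has independent terms bounded by $C$, whose absolute values have total mean at most $D$. Its variance is therefore at most $CD$. Apply (4), and then Minkowski's inequality to the average over $a$:

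$$\Big\|\max_u|\hat H_0(u)-\langle T_m,u\rangle|\Big\|_2\le C(\ell+1)D^{-1/2}.\tag{13}$$

*Error from the digits at depth $h\ge1$.* Let $v$ range over the $K_h=D2^{\lfloor h\tau\rfloor}$ nodes of depth $h$ in all passes. Let $\pi_v$ be the prefix carried by $v$ and $\rho(v)$ its pass. Let $y$ range over the allowed suffixes, meaning the digits after position $h$ of all input coordinates. Then

$$\hat H_h(u)-\hat H_{h-1}(u)=\operatorname*{avg}_y\frac1{K_h}\sum_v\Big(H^{\rho(v)}(\pi_vy,u)-\mathbb E\big[H^{\rho(v)}(\pi_vy,u)\mid\mathcal F_{h-1}\big]\Big).$$

Fix $y$. By (9), at most $2^{h\tau}$ values of each $\gamma_i$ enter the inner sum. The logarithm of the number of distinct inner sums is thus at most $C(\ell+1)2^{h\tau}$.

Given $\mathcal F_{h-1}$, the terms are independent and centered. Term $v$ is bounded by $2W_v$, where $W_v$ is the sum of $W^{\rho(v)}(\pi y)$ over the at most $2^d$ prefixes $\pi$ that extend its parent's prefix. This bound is $\mathcal F_{h-1}$-measurable. Also $\mathbb EW_v^2\le C$ by (12), because the tree is independent of the private inputs.

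Apply (3) conditionally, and then Minkowski's inequality to the average over $y$:

$$\Big\|\max_u|\hat H_h(u)-\hat H_{h-1}(u)|\Big\|_2\le C\sqrt{\frac{(\ell+1)2^{h\tau}}{K_h}}\le C\sqrt{\frac{\ell+1}D}.$$

Summing over $h$ and adding (13) proves (11).

*Proof for the ring case*

Take one pass per component. A *match* consists of a point $a\in A$ and one drawn input $\xi_m$ per component, with $\chi_m(a_{V_m},\xi_m)=1$ for all $m$. The trees contain every input point, so all matches are found. By (6),

$$B^{-M}\sum_{\text{matches}}F\big(a,(\lambda_m(a_{I_m},\xi_m))_m\big)$$

has mean $Z_A$. Its absolute value is at most the number $Y$ of matches, and $\mathbb EY\le B^M$.

To bound $\mathbb EY^2$, condition on the private inputs of a first match. Consider second matches that use the same draws exactly for $m\in S$. The number of $a'\in A$ satisfying the constraints of the components in $S$ is at most $C\prod_{m\notin S}|A_{O_m}|$. To see this when $S$ is proper, choose the outputs of the other components and go around the ring using (5). When $S$ contains every component, (A3) places $x_{a'}$ within $\kappa R/N$ of $X$, leaving at most $C$ choices.

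For each such $a'$, the expected number of successful choices of the remaining draws is at most

$$\prod_{m\notin S}\nu_mBN^{-k_m}=\prod_{m\notin S}B/|A_{O_m}|.$$

Summing over $S$ gives $\mathbb EY^2\le C\,\mathbb EY\le C$. The average of $D$ independent copies of the estimator satisfies (11). □

## 4. CONVERGENCE ANALYSIS & LOWER BOUNDS

### 4.1. Convergence

Both theorems concern the admissible systems of Definition 2 and hold for all sufficiently large $n$.

**Theorem 1**

For every architecture, with or without feedback,

$$c\max\{n^{-1/2},(n\log n)^{-2s/w}\}\ \le\ e^{\rm ind}(n)\ \le\ 
\begin{cases}Cn^{-1/2},&w<2s,\\ Cn^{-s/w}\log^2n,&w\ge2s.\end{cases}$$

The upper bound is attained by a nonadaptive design.

**Theorem 2**

For every architecture,

$$e^{\rm ind}(n)\ge e^{\rm co}(n)\ge c\,n^{-\min\{1/2,\,s/\tau\}}.$$

If the architecture is point-to-point feed-forward or a ring, then also

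$$e^{\rm co}(n)\le C\,n^{-\min\{1/2,\,s/\tau\}}\log^5n.$$

*Proof of the upper bound in Theorem 1*

Insert the estimates of Algorithm 1 into (7).

If $w<2s$, fix $0<\zeta<2s-w$ and take $D=\lfloor cnN^{-\zeta}\rfloor$ at level $\ell$. The total cost is at most $n$ for small $c$. When $D=0$, estimate $Z^{(\ell)}$ by zero, with error at most $1\le C\sqrt{N^\zeta/n}$. Lemma 3 gives

$$\|\hat q-q\|_2\le Cn^{-1/2}\sum_{\ell\ge0}\sqrt{\ell+1}\,N^{(w+\zeta)/2-s}\le Cn^{-1/2}.$$

If $w\ge2s$, take $D=\lfloor cn/\log n\rfloor$ at the levels with $N^w\le n$, and omit the others. Each of the $O(\log n)$ retained levels contributes at most $Cn^{-s/w}\log n$. The omitted tail is at most $Cn^{-s/w}$.

In both cases, Markov's inequality gives the required confidence. □

*Proof of the upper bound in Theorem 2*

Fix a level and an integer $J\ge0$. Put

$$Y_0=\tilde Z(A,1),\qquad Y_j=\tilde Z(A,2^j)-\tilde Z(A,2^{j-1})\quad(1\le j\le J),$$

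where the two terms of $Y_j$ use the same random $A$. By (10) and (11), $\mathbb EY_j^2\le C(\ell+1)^32^{-j}$.

Average $2^{J-j}$ independent copies of $Y_j$, each with a fresh $A$, and add these independent averages over $j$. The result has mean $\mathbb E\tilde Z(A,2^J)$, so its bias is at most $C(\ell+1)^{3/2}2^{-J/2}$. Its variance is at most $C(J+1)(\ell+1)^32^{-J}$. By Lemma 4, its expected cost is at most $C(J+1)(\ell+1)2^JN^\tau$.

Let $K=cn/\log^3n$. Retain the levels with $N^\tau\le K$, and take $J=\lfloor\log_2(K/N^\tau)\rfloor$. For small $c$, each team's expected total cost is at most $n/(8M)$. Equation (7) gives

$$\|\hat q-q\|_2\le C\log^2n\sum_{\ell:\,N^\tau\le K}N^{-s}\sqrt{N^\tau/K}+CK^{-s/\tau}\le Cn^{-\min\{1/2,\,s/\tau\}}\log^5n.$$

Stop any team that would exceed $n$ evaluations. This affects the method with probability at most $1/8$. By Markov's inequality, the unstopped error exceeds three times the displayed bound with probability at most $1/9$. □

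### 4.2. Lower bounds

We modify the following admissible system. Each $\xi_m$ is uniform on $[0,1)^d$, $f_m(x,\xi_m)=(\xi_m)_{O_m}$, and $g_m=1$. All $r$ entries of a response will be equal. The function $\varphi$ is the smallest entry, which can be read as the worst design margin.

Fix a smooth 1-periodic function $\psi:\mathbb R\to[0,1]$ that vanishes near the integers and has $\psi(1/2)=1$. Here $N$ may be any positive integer. For a set $P$ of variables and signs $\sigma:[N]^P\to\{\pm1\}$, define

$$\psi_P(x)=\prod_{j\in P}\psi(Nx_j),\qquad\beta_{P,\sigma}(x)=\varepsilon\,\sigma(\text{cell of }x_P)\,\psi_P(x),\qquad\varepsilon=c_0N^{-s}.$$

For small $c_0$, all these functions satisfy (A1).

**Lemma 6**

For every architecture and $n\ge5$, $e^{\rm co}(n)\ge1/(8\sqrt n)$.

*Proof*

Split $\Omega_1$ into $2n$ equal parts and let $g_1$ take independent uniform signs on them. Then $q$ is the mean of the signs, of which at least $n$ are unobserved. Given the records, the law of $q$ has atoms spaced $1/n$ apart, each of mass at most $n^{-1/2}$. An interval of length $1/(4\sqrt n)$ has probability at most $1/4+n^{-1/2}<3/4$. □

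**Lemma 7**

For every architecture, $e^{\rm co}(n)\ge cn^{-s/\tau}$.

*Proof*

Choose a maximizer in (2). Call its producer Component $0$ and its readers Components $1,\dots,k$. Partition the variables in the numerator into sets $P_i\subset O_0\cap I_i$. Maximality implies that each $P_i$ is nonempty. Their union $P$ has $(k+1)\tau$ elements. Take $N=\lceil C_0n^{1/\tau}\rceil$ with $C_0$ large.

*The random system.* Independently and uniformly, draw a sign $\theta$, sign arrays $\sigma_i$ on $[N]^{P_i}$, and a permutation of $[N]^P$. Modify $f_0$ by translating each cell of $(\xi_0)_P$ onto its image under the permutation. The output is still uniform. If $b=(b_1,\dots,b_k)$ is the output cell, with $b_i\in[N]^{P_i}$, set

$$g_0=\varepsilon\,\theta\prod_{i=1}^k\sigma_i(b_i),\qquad g_i=\beta_{P_i,\sigma_i}\quad(1\le i\le k).$$

Every realization is admissible. The solution $X$ is uniform, and $q$ does not depend on the permutation.

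*An accurate estimate reveals $\theta$.* Fix $X=x$. Given $\theta$, the $k+1$ response signs are uniform subject to having product $\theta$. In particular, any $k$ of them are independent. Let $\mu=\varepsilon\min_i\psi_{P_i}(x)$ be the smallest amplitude, and consider the event $\{\varphi>t\}$.

- For $t\ge\mu$, it is impossible.
- For $t<-\mu$, it does not involve the sign of a response with smallest amplitude. Its probability does not depend on $\theta$.
- For $-\mu\le t<\mu$, it says that all signs are positive. This has probability $2^{-k}$ if $\theta=1$ and zero otherwise.

Integrating over $t$ and $x$ gives

$$\Delta:=\mathbb E[q\mid\theta=1]-\mathbb E[q\mid\theta=-1]=2^{1-k}\varepsilon\int\min_i\psi_{P_i}(x)\,dx\ge c\varepsilon.$$

Changing one entry of $\sigma_i$ changes $q$ by at most $2\varepsilon N^{-|P_i|}$. The Efron–Stein inequality [17] gives $\operatorname{Var}(q\mid\theta)\le4k\varepsilon^2/N$. For large $C_0$, therefore, $|q-\mathbb E[q\mid\theta]|<\Delta/4$ with probability at least $15/16$. A method with error at most $\Delta/4$ would identify $\theta$ with probability at least $11/16$.

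*The records hide $\theta$.* Fix all seeds. Generate the permutation as team $0$ explores it. The images of the successive new cells that it queries are initial terms of a sequence $b^1,\dots,b^n$, drawn uniformly without replacement from $[N]^P$ and independently of all signs. This holds for adaptive queries as well. The record of team $0$ is a function of this sequence and the products

$$\theta\prod_{i=1}^k\sigma_i(b_i^p),\qquad p=1,\dots,n.\tag{14}$$

The record of team $i\in\{1,\dots,k\}$ is determined by the set $E_i\subset[N]^{P_i}$ of at most $n$ cells that it queries and the signs on that set. These data are independent of $\theta$ and of the sequence. Given them, the other entries of the $\sigma_i$ are independent and uniform. The remaining teams observe nothing random.

Call $b^p$ *covered* if, for every $i$, the block $b_i^p$ belongs to $E_i$ or equals $b_i^{p'}$ for some $p'\ne p$. Given the other terms and the sets $E_i$, at most $(2n)^k$ values of $b^p$ are covered. Hence, for large $C_0$,

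$$\mathbb P(\text{some term is covered})\le\frac{n(2n)^k}{N^{(k+1)\tau}-n}\le\frac18.$$

If no term is covered, each product in (14) contains a sign that no reader has observed and no other product contains. The products are then conditionally independent and uniform, whatever $\theta$ is. Thus $\theta$ can be identified with probability at most $1/2+1/16=9/16$. This proves $e^{\rm co}(n)\ge\Delta/4\ge cn^{-s/\tau}$. □

The last lower bound uses the following theorem of Newman and Szegedy [15] and Babai and Kimmel [16]. Two players hold $b$-bit strings, use independent random seeds, and each send one message to a referee. If the referee decides equality of the strings with error probability at most $1/4$, the messages must have total length $\Omega(\sqrt b)$. The referee may randomize, since constant repetition followed by taking its more likely answer reduces this case to a deterministic referee.

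**Lemma 8**

For every architecture and large $n$, $e^{\rm ind}(n)\ge c(n\log n)^{-2s/w}$.

*Proof*

Choose $m\ne i$ such that $P=V_m\cap V_i$ has $w$ elements. Let $N$ be the least even integer with $K=N^w\ge C_0(n\log n)^2$.

There is a family of at least $2^{cK}$ vectors in $\{\pm1\}^K$ that have zero sum and pairwise Hamming distance at least $K/4$. To obtain it, take a Gilbert–Varshamov code of length $K/2$ and relative distance $1/4$, and append to each word its negative.

For two words $\sigma,\sigma'$, set $g_m=\beta_{P,\sigma}$ and $g_i=\beta_{P,\sigma'}$. A component reads any of its own output coordinates from its private input. Since both words have zero sum,

$$q=-\varepsilon\,\frac{\operatorname{dist}(\sigma,\sigma')}K\int\psi_P(x)\,dx.$$

Thus a method with error at most a small multiple of $\varepsilon$ decides whether $\sigma=\sigma'$.

Let each of the two teams send its list of queried cells and their signs. This takes $O(n\log K)$ bits. For all words consistent with a given list, the same set of seeds produces that list. The referee can therefore draw a seed conditionally on this set and reconstruct a record with the correct law. The seeds are independent, so the joint law is also correct. The referee simulates the other teams directly.

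The cited theorem now gives $n\log K\ge c\sqrt K$, which is false for large $C_0$. Hence $e^{\rm ind}(n)\ge c\varepsilon$. □

Lemmas 6–8 and the inequality $e^{\rm ind}\ge e^{\rm co}$ complete the proofs of Theorems 1 and 2.

## 5. RESULTS FOR SPECIFIC ARCHITECTURES

Table I compares the width and load with the largest input dimension, which governs the recovery of a component by a surrogate.

**Table I. Dimensions of some architectures.**

| Architecture | Largest input dimension | $w$ | $\tau$ |
|---|---|---|---|
| $k$ suppliers each send $p$ variables to one assembler | $kp$ | $p$ | $p/2$ |
| Chain of any length, with $p$ variables per interface | $p$ | $p$ | $p/2$ |
| One source sends $p$ separate variables to each of $k$ readers | $p$ | $p$ | $kp/(k+1)$ |
| Two components send each other $p$ variables | $p$ | $2p$ | $p/2$ |
| Each component sends a separate scalar to every later one | $M-1$ | $1$ | $(M-1)/M$ |

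*When decomposition is free.* For point-to-point feed-forward architectures and rings, coordinated teams attain the Monte Carlo rate up to logarithms if and only if $\tau\le2s$. Equivalently,

$$\sum_i(w_{mi}-2s)_+\le2s\qquad\text{for every }m.$$

Each team can check its condition from its own outgoing interfaces. Neither the depth of the system nor the number of suppliers enters.

*Sharpness of the width bound.* In the third row of Table I, $\tau\to w$ as $k\to\infty$. By Theorem 2, the exponent $\min\{1/2,s/w\}$ in Theorem 1 is therefore the best that holds for all architectures of width $w$. This remains so for coordinated, adaptive teams.

*Gas turbine system.* In the application of [1], represent the coolant flow and gas temperature as outputs of a source component. The other interfaces are scalar, so $w=2$. The width stays the same if one economics model aggregates any number of independent turbines. Whenever the rescaled models satisfy (A1) and (A2) with $s>1$, independent teams attain error $O(n^{-1/2})$.

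*Changing the scenario online.* Suppose the target law of each $\xi_m$ is revealed online and has a known density, bounded by $K$, with respect to the law sampled offline. Suppose also that the system is admissible under the target laws. Multiply each term of $\hat H$ in Algorithm 1 by this density. The terms are unbiased for the target tables and bounded by $CK$. The upper bound of Theorem 1 then holds with an extra factor $K$ and no new evaluations.

*Role of the density assumption.* Without (A2), the input dimension returns. Make the coupling variables constant at the center of a uniformly random cell, and let $g_m=\beta_{I_m,\sigma}$ with random signs. If $N^{|I_m|}\ge8n$, team $m$ misses that cell with probability at least $7/8$, and $q=\pm\varepsilon$ is then an unobserved fair sign. The minimal error is at least $cn^{-s/|I_m|}$ for every $m$ with $I_m\ne\emptyset$.

## 6. CONCLUSION

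For Lipschitz quantities of interest under (A1)–(A3), the convergence rate of decomposition-based uncertainty analysis is governed by the interfaces between components. Feedback and private random fields are compatible with a strict separation of the offline and online phases. For coordinated teams, the load $\tau$ gives the exact exponent for point-to-point feed-forward architectures and rings.

The exact exponent remains open for general architectures with coordination. For independent teams, the governing dimension is determined only within a factor of two. Failure probabilities are not covered, because indicator functions are not Lipschitz. Finally, the results count model evaluations only. The constants may grow rapidly with the size of the system, and the fitting step is a linear program with exponentially many constraints. Whether the same rates can be reached with polynomial online work is an open question.
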